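\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}

\begin{document}

\title[Costly winnings and arbitrary resources]{Blotto Games with Costly Winnings and Arbitrary Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sequential Blotto game with costly winnings of Nowik and Nowik, with no restriction on the resources or the maintenance fees. We give an explicit formula, independent of the order of the stages, for the payoff that a player can guarantee. For any fixed number of players, its error is at most of the order of the largest stage payoff times the logarithm of the number of stages. For two players, as the relative weight of the largest stage tends to zero, we show that the payoffs of approximate Nash equilibria, and of approximate subgame perfect equilibria, fill an explicit triangle.
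\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In the Blotto game with costly winnings \cite{nn}, players with fixed resources meet in $n$ consecutive stages. Each stage is decided by a lottery whose odds are the players' investments. The winner collects a payoff $w_k$ and pays a maintenance fee $c_k$ out of his resources. Nowik and Nowik solved the game when every player is rich enough to pay all the fees by himself, with a margin to spare. The equilibrium is then unique, and the total payoff $W=\sum w_k$ is divided in proportion to the resources. In that range the fees change the strategies but have no effect on the expected payoffs.

The present work treats all fees and all resources, including those for which the fees do matter. Let $K(S,\la)$ be the largest payoff that can be bought with resource $S$, if stage $k$ costs $\max(c_k,\la w_k)$ and fractions of stages may be bought. Let $w=\max w_k$. We show that the most a player with resource $A$ can guarantee, against opponents with total resource $B$, is
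$$V(A,B)=\sup_{\la>0}\Big(K(A+B,\la)-\frac B\la\Big),$$
up to an error $O(w+w\ln\frac Ww)$ whose constant depends only on the number of players (Theorem~\ref{t1} for two players and Theorem~\ref{tm} for $m$ players). Although the game is sequential, the formula does not involve the order of the stages.

For two players we then determine all equilibrium payoffs, in the limit $w/W\to0$. Exact equilibria need not exist, so we consider profiles at which no player can gain more than $\eps W$. Their payoffs fill the triangle
$$u\geq V(A,B),\qquad v\geq V(B,A),\qquad u+v\leq K(A+B,0),$$
whether or not subgame perfection is required, and uniformly in the fees and resources (Theorem~\ref{t2}). In the range of \cite{nn} the triangle is a point. With scarce resources it generally is not, and equal players may then receive quite different payoffs. The waste in equilibrium is nevertheless limited. In the same limit, two players always collect at least $2-\sqrt2$ of the largest feasible total payoff, and this is sharp. Any fixed number of players collect at least half.

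Without fees, proportional play in the lottery version of Borel's game \cite{b} goes back to Friedman \cite{f}. See \cite{dm} for more players, and \cite{kks}, \cite{aci} for sequential battles. Proportional guarantees in sequential auctions with budgets appear in \cite{fk}. Several of our tools have earlier sources. Investing a multiple of $\la w_k-c_k$ is the idea of \cite{nn}. Guarantees obtained by making the opponents pay a fixed price for each win appear in \cite{bft}, and the potential function in Proposition~\ref{low} is that of exponential weights \cite{cl}. Approximate equilibria of long finite games were studied by Radner \cite{r}. Supporting a path by punishments is the usual method for folk theorems, see \cite{a}, and \cite{bcr} for games with a moving state. The work here lies in finding the punishment levels, and in finding paths that stay above them as the resources run down.

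The game was motivated by the competition between motor-neurons for muscle-fibers (\cite{n}, \cite{nzs}), where $c_k=n-k$ and $w_k=1$. The conclusion of \cite{n} is that it is better to win late. No such advantage shows in the equilibrium of \cite{nn}. Our results show that it does appear in approximate equilibria when resources are scarce, and they give its largest size. Suppose two equal players together have just enough to pay all the fees, and $n$ is large. Then the one who wins later can take about $61.6\%$ of the stages, and no more.

Section~\ref{tg} describes the 2-person game and the function $V$. Sections~\ref{gp} and~\ref{ns} treat guaranteed payoffs and equilibria, and Section~\ref{g} treats $m$ players.

\section{The 2-person game}\label{tg}

The game is given by payoffs $w_1,\dots,w_n>0$, fees $c_1,\dots,c_n\geq0$, and initial resources $A,B\geq0$ of the players PI, PII. (In \cite{nn}, $c_n=0$.) At stage $k$ the players hold $A_k,B_k$ and simultaneously invest $x_k,y_k\geq0$. A positive $x_k$ is allowed only if $x_k\leq A_k-c_k$, and likewise for $y_k$. If both invest 0, nobody wins. Otherwise PI wins with probability $\frac{x_k}{x_k+y_k}$ and PII with the remaining probability. Each player spends his investment, and the winner also spends $c_k$ and receives $w_k$. Unspent resources have no value. Strategies may be randomized, and may depend on all earlier investments and outcomes.

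We write
$$S=A+B,\qquad W=\sum w_k,\qquad w=\max w_k,\qquad \rho_k=c_k/w_k.$$

\begin{dfn}\label{dv}
For $\la\geq0$ let $p_k(\la)=\max(c_k,\la w_k)$ and
$$K(S,\la)=\max\Big\{\sum z_kw_k \ :\ 0\leq z_k\leq1,\ \sum z_kp_k(\la)\leq S\Big\}.$$
Let $K(S)=K(S,0)$ and $V(A,B)=\sup_{\la>0}\big(K(S,\la)-B/\la\big)$, and let
$$\Delta(A,B)=\{(u,v): u\geq V(A,B),\ v\geq V(B,A),\ u+v\leq K(S)\}.$$
The same functions for the stages $k,\dots,n$ are denoted $K_k,V_k$, with $K_{n+1}=V_{n+1}=0$.
\end{dfn}

The total payoff in any play is at most $K(S)$. Clearly $K(S,\la)\leq\min(K(S),S/\la)$, and for $\theta\geq1$ and $\mu\geq\la$ we have
\begin{equation}\label{el}
K(\theta S,\la)\leq\theta K(S,\la),\qquad K(S,\la)\leq K(S+(\mu-\la)W,\mu).
\end{equation}
It follows that $0\leq V\leq W$, that $V(0,B)=0$, and that $V(A,0)=K(A)$ for $A>0$.

The functions $K$ and $V$ do not change if the stages are reordered, or if a stage is \emph{split}, that is, replaced by two stages with the same ratio $\rho_k$ and the same total payoff. Deleting stages of total payoff $d$ lowers them by an amount between $0$ and $d$.

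We now describe the optimal $\la$. It comes together with a second price $r\geq\la$. In the worst case for PI, his opponent contests the stages with $\rho_k<\la$, he takes those with $\la<\rho_k<r$ unopposed, and those with $\rho_k>r$ are left unclaimed.

\begin{prop}\label{pr}
Let $B>0$. There are numbers $0<\la\leq r$ and $0\leq\gamma_k\leq\zeta_k\leq1$ such that, with $g=\sum\gamma_kw_k$,
\begin{equation}\label{sad}
\begin{gathered}
\gamma_k=\begin{cases}1&\text{if }\rho_k<\la\\ 0&\text{if }\rho_k>\la,\end{cases}
\qquad
\zeta_k=\begin{cases}1&\text{if }\rho_k<r\\ 0&\text{if }\rho_k>r,\end{cases}\\
\la^2g=rB,\qquad \la g+\sum(\zeta_k-\gamma_k)c_k=S.
\end{gathered}
\end{equation}
They may be chosen so that at most one $\gamma_k$ differs from $0$ and $1$.
\end{prop}

\begin{proof}
Lay the stages along $[0,W]$ as intervals of lengths $w_k$, in increasing order of $\rho_k$. Complete the graph of the resulting step function $\rho$ by vertical segments, to a staircase that starts at $(0,0)$ and ends in a vertical ray above $W$. Parametrize the staircase as $(g(\sigma),\la(\sigma))$, where $\sigma=g+\la$. The function $\la(\sigma)^2g(\sigma)$ is continuous, unbounded, and strictly increasing where it is positive.

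Choose $\sigma_0$ with $\la(\sigma_0)g(\sigma_0)=B$. For $\tau\geq\sigma_0$ we have
$$\la(\sigma_0)^2g(\sigma_0)\leq B\la(\tau)\leq\la(\tau)^2g(\tau).$$
So a unique $\sigma\in[\sigma_0,\tau]$ satisfies $\la(\sigma)^2g(\sigma)=B\la(\tau)$. It depends continuously on $\tau$ and tends to infinity with $\tau$. Put $\la=\la(\sigma)$ and $r=\la(\tau)$, and let $\gamma_k,\zeta_k$ be the fractions of stage $k$ lying in $[0,g(\sigma)]$ and $[0,g(\tau)]$. All requirements now hold except perhaps the last equation. Its left side is continuous in $\tau$, equals $B\leq S$ at $\tau=\sigma_0$, and tends to infinity. So it equals $S$ for some $\tau$.
\end{proof}

Given any solution of (\ref{sad}), put $\beta=\la/r$, \ $t=\sum\zeta_kw_k$, and
$$b_k=\frac{\gamma_kw_k}{g}B=\beta\la\gamma_kw_k,\qquad
h_k=\gamma_k(1-\beta)^2w_k+(1-\gamma_k)\Big(w_k-\frac{c_k}r\Big)^+.$$
We call $(b_k)$ a \emph{blocking allocation} of PII. If $B=0$ it is defined to be zero. Exchanging the roles of the players gives blocking allocations of PI. When a stage is split, both parts may keep its $\gamma_k,\zeta_k$, so blocking allocations split proportionally.

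For $a,b\geq0$ define, with $0/0=0$,
$$F_k(a,b)=\frac{w_k\,a}{\max(c_k,\,a+b)}.$$

\begin{prop}\label{st}
For all $A,B\geq0$,
\begin{equation}\label{mm}
V(A,B)=\min_{b_k\geq0,\ \sum b_k\leq B}\ \ \sup_{a_k\geq0,\ \sum a_k\leq A}\ \sum F_k(a_k,b_k),
\end{equation}
and the minimum is attained at every blocking allocation. If $B>0$, then for every solution of (\ref{sad}) and all $a\geq0$,
\begin{equation}\label{du}
V(A,B)=t-\beta g=\frac Ar+\sum h_k,\qquad F_k(a,b_k)\leq\frac ar+h_k.
\end{equation}
\end{prop}

\begin{proof}
First let $(b_k)$ be any allocation with $\sum b_k\leq B$. Fix $\mu>0$, let $p_k=p_k(\mu)$, and let $(z_k)$ attain $K(S,\mu)$. Put $a_k=\theta(z_kp_k-b_k)^+$, with $\theta\in[0,1]$ maximal subject to $\sum a_k\leq A$. Whenever $a_k>0$ we have $a_k+b_k\leq p_k$, so $F_k(a_k,b_k)\geq w_ka_k/p_k$. The numbers $z_kp_k-a_k$ are nonnegative and their sum is at most $B$: if $\theta=1$ each is at most $b_k$, and otherwise $\sum a_k=A$. Since $w_k/p_k\leq1/\mu$, we get $\sum F_k(a_k,b_k)\geq K(S,\mu)-B/\mu$. Thus the supremum in (\ref{mm}) is always at least $V(A,B)$.

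If $B=0$ the supremum is at most $K(A)$, and is $0$ when $A=0$, so we are done. Let $B>0$ and let $(b_k)$ be blocking. We check the inequality in (\ref{du}) in three cases.

If $\gamma_k=0$ then $b_k=0$, and $F_k(a,0)=zw_k$ with $z\leq1$ and $zc_k\leq a$. So $F_k-a/r\leq(w_k-c_k/r)^+=h_k$.

If $\gamma_k=1$ then
$$F_k-\frac ar\leq\frac{w_ka}{a+b_k}-\frac ar\leq\big(\sqrt{w_k}-\sqrt{b_k/r}\big)^2=h_k.$$

If $0<\gamma_k<1$ then $c_k=\la w_k$ and $b_k=\beta\gamma_kc_k$. The slope of $F_k-a/r$ is $1/\la-1/r\geq0$ for $a<c_k-b_k$, and is at most $w_kb_k/c_k^2-1/r\leq0$ for larger $a$. Its value at $a=c_k-b_k$ is $(1-\beta\gamma_k)(1-\beta)w_k=h_k$.

So for this allocation the supremum is at most $A/r+\sum h_k$. By (\ref{sad}) we have $B/r=\beta^2g$ and
$$\sum(1-\gamma_k)\Big(w_k-\frac{c_k}r\Big)^+=\sum(\zeta_k-\gamma_k)\Big(w_k-\frac{c_k}r\Big)=t-g-\frac Sr+\beta g.$$
Hence $A/r+\sum h_k=t-\beta g=t-B/\la$. Finally (\ref{sad}) gives $\sum\zeta_kp_k(\la)=S$, so $t-B/\la\leq V(A,B)$, and equality holds throughout.
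\end{proof}

By (\ref{mm}), $V$ is nondecreasing in $A$ and nonincreasing in $B$. Let $(b_k)$ be blocking, and let $a_1,\dots,a_j\geq0$ have sum at most $A$. Applying (\ref{mm}) to the stages after $j$ and then to the whole game gives
\begin{equation}\label{dp}
\sum_{k\leq j}F_k(a_k,b_k)+V_{j+1}\Big(A-\sum_{k\leq j}a_k,\ B-\sum_{k\leq j}b_k\Big)\leq V(A,B).
\end{equation}

\begin{prop}\label{bd}
If $S>0$ then
$$\Big(1-\sqrt{B/S}\Big)K(S)\leq V(A,B)\leq\frac AS K(S).$$
In particular $\Delta(A,B)$ is not empty. For $A,B>0$ it is a single point iff either $S\geq W\max\rho_k$, or $S$ is at most the sum of the fees of the stages with minimal $\rho_k$.
\end{prop}

\begin{proof}
Since $K(S,\la)\leq S/\la$, we have $K(S,\la)-B/\la\leq\frac ASK(S,\la)\leq\frac ASK(S)$. This is the upper bound.

For the lower bound we may assume $B>0$. Put $N=\beta g$. By (\ref{sad}),
$$K(S)\leq\frac Sr+\sum\zeta_k\Big(w_k-\frac{c_k}r\Big)\leq t+N,\qquad \frac Sr\leq N+t-g,\qquad\frac Br=\frac{N^2}g.$$
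So $\frac BS\geq\frac{N^2}{g(t+N-g)}\geq\frac{4N^2}{(t+N)^2}$. The bound follows, since $V(A,B)=t-N\geq\big(1-\frac{2N}{t+N}\big)K(S)$.

For $A,B>0$ the suprema defining $V(A,B)$ and $V(B,A)$ are attained, by (\ref{du}). So $\Delta(A,B)$ is a point iff $K(S,\la)=S/\la=K(S)$ for some $\la$. Each of the stated conditions implies this. Conversely, suppose it holds, and let $(z_k)$ attain $K(S,\la)$. Then $(z_k)$ uses only stages with $\rho_k\leq\la$, and it also attains $K(S)$. If $K(S)=W$, this gives $S\geq W\max\rho_k$. If $K(S)<W$, optimality forces $\sum z_kc_k=S=\la\sum z_kw_k$. Then only stages with $\rho_k=\la$ are used, and by optimality no stage has a smaller ratio.
\end{proof}

\begin{prop}\label{ct}
Let $S=A+B>0$ and $\kappa>0$. If $A'+B'\leq(1+\kappa)S$ and $B'\geq B-\kappa S$, then $V(A',B')\leq V(A,B)+3\sqrt\kappa\,W$.
\end{prop}

\begin{proof}
We may assume $\kappa\leq1$. Given $\la>0$, let $\mu=\max(\la,\sqrt\kappa\,S/W)$. By (\ref{el}),
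$$K(A'+B',\la)\leq K\big((1+2\sqrt\kappa)S,\mu\big)\leq K(S,\mu)+2\sqrt\kappa\,W.$$
Also $B'/\la\geq B'/\mu\geq B/\mu-\sqrt\kappa\,W$. Subtract, and take the supremum over $\la$.
\end{proof}

Here are two examples.
\begin{enumerate}
\item Let $c_k=n-k$, \ $w_k=1$ and $A=B=n(n-1)/4$. Then $S=\sum c_k$ and $K(S)=n$. As $n\to\infty$, \ $K(S,sn)/n$ tends to $\sqrt{1-s^2}$ for $s\leq1/\sqrt2$, and to $1/(2s)$ for larger $s$. Hence
$$\frac{V(A,B)}n\longrightarrow\max_{0<s\leq1/\sqrt2}\Big(\sqrt{1-s^2}-\frac1{4s}\Big)\approx0.384.$$
\item Let the stages with $\rho_k=0$ have total payoff $W/2$, let all others have $\rho_k=1$, and let $A=B=W/4$. Then (\ref{sad}) holds with $r=1$, \ $\la=1/\sqrt2$ and $g=W/2$. We get $K(S)=W$ and $V(A,B)=(1-1/\sqrt2)W$, which is the lower bound of Proposition~\ref{bd}.
\end{enumerate}

\section{Guaranteed payoffs}\label{gp}

We first give a strategy for PI. He fixes $\la$ and a set of stages which the two players together could buy at the prices $p_k(\la)$. He then sees to it that, on average, he pays at most these prices and PII pays at least these prices.

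\begin{prop}\label{low}
PI has a pure strategy whose expected payoff is at least $V(A,B)-3w$ against every strategy of PII.
\end{prop}

\begin{proof}
Fix $\la>0$ and a small $\delta>0$. Choose the units of payoff and resource so that $w=1$ and $\la=1$, and write $p_k=\max(c_k,w_k)$. For a set $T$ of stages, let $w(T)$ and $p(T)$ be the sums of $w_k$ and $p_k$ over $T$. Some solution attaining $K(S,1)$ has at most one fractional coordinate. So there is a set $T$ with $p(T)\leq S$ and $w(T)\geq K(S,1)-1$.

PI invests only in $T$. Let $D$ be the sum of $p_k-c_k-x_k-y_k$ over the stages of $T$ played so far, and let $\varphi(D)=\ln(1+e^D)$. At a stage $k\in T$ he invests
$$x_k=\begin{cases}\varphi'(D)(w_k-c_k)&\text{if }c_k<w_k\\ \delta&\text{if }c_k\geq w_k.\end{cases}$$
The first time this is not allowed he quits, and invests 0 from then on. Let $X$ be the sum of $p_k$ over the stages he has won, minus all he has spent. We stop updating $D$ and $X$ when he quits.

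We claim that at each stage the expected change of $X-\varphi(D)$ is at least $-\delta$, whatever $y_k$ is. If $c_k\geq w_k$ then $X$ drops by $\delta$ and $D$ drops, so this is clear. Otherwise let $\sigma=w_k-c_k\leq1$, and let $d=\sigma-x_k-y_k<\sigma$ be the change of $D$. PI wins with probability $q=\varphi'(D)\frac\sigma{\sigma-d}$, and the expected change of $X$ is $q\sigma-x_k=qd$. Now
$$\frac{\sigma d}{\sigma-d}=d+\frac{d^2}{\sigma-d}\geq\frac d{1-d}\geq e^d-1.$$
Therefore
$$qd\geq\varphi'(D)(e^d-1)\geq\ln\big(1+\varphi'(D)(e^d-1)\big)=\varphi(D+d)-\varphi(D),$$
which proves the claim. So the final value of $\varphi(D)-X$ has expectation at most $\ln2+n\delta$.

Let $U$ be the set of stages of $T$ not won by PI. If he never quits then PII wins all of $U$, and $D-X$ equals $p(U)$ minus what PII spent in $T$. Hence $w(U)\leq p(U)\leq B+D-X$.

If he quits at stage $k$ then $A_k<p_k+\delta$, so $p(T\setminus U)=X+A-A_k>X+A-p_k-\delta$. Since $k\in U$, we get $w(U)\leq1+p(U)-p_k\leq1+B-X+\delta$.

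As $\varphi(D)\geq\max(D,0)$, in both cases $w(U)\leq1+B+\delta+\varphi(D)-X$. The expected payoff of PI is thus at least $K(S,1)-B-2-\ln2-(n+1)\delta$. Since $2+\ln2<3$, it remains to take $\la$ nearly optimal and $\delta$ small.
\end{proof}

We turn to PII. Given $r>0$, the \emph{net gain} of PI in a stage is the payoff he receives in it, minus $1/r$ times what he spends in it.

\begin{prop}\label{net}
Let $J$ be a set of stages of total payoff $G$, let $r>0$, and let $0\leq Y\leq\min(B,rG)$. PII has a pure strategy which invests only in $J$, never spends more than $Y$ in total, and holds the expected net gain of PI in $J$ to at most
$$\big(\sqrt G-\sqrt{Y/r}\big)^2+w\Big(4+\ln\frac Ww\Big).$$
\end{prop}

\begin{proof}
Choose units so that $w=1$ and $r=1$, and let $N=\sqrt{GY}\leq W$. We prove the bound $(\sqrt G-\sqrt Y)^2+4+\ln\max(N,1)$ by induction on the size of $J$. If $N<2$, which includes the case of empty $J$, then PII invests nothing. The net gain is at most $G\leq(\sqrt G-\sqrt Y)^2+2N$, as required.

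Let $N\geq2$ and $\beta=\sqrt{Y/G}\leq1$. At the first stage $k$ of $J$, PII invests
$$y=\beta(\beta w_k-c_k)^+.$$
Let $s$ be what he spends in this stage. Even if he wins, $s\leq\beta w_k\leq\beta N=Y$, so the investment is allowed. Let $x$ be the investment of PI and $Z$ his net gain in this stage. We claim that
\begin{equation}\label{one}
\mathbb E\Big[Z+\Big(\frac1\beta-1\Big)s\Big]\leq(1-\beta)w_k.
\end{equation}
If $y=0$ then $s=0$ and $Z\leq(w_k-c_k)^+\leq(1-\beta)w_k$. If $y>0$, let $q=\frac y{x+y}$ and $P=x+y+c_k$. Then $\mathbb EZ=(1-q)(w_k-P)$, \ $\mathbb Es=qP$, and $P-\beta w_k=\frac yq-\frac y\beta$. So the left side of (\ref{one}) minus the right side equals
$$(\beta-q)\Big(w_k-\frac P\beta\Big)=-\frac{y(\beta-q)^2}{q\beta^2}\leq0.$$

Put $G'=G-w_k$, \ $Y'=Y-s$ and $N'=\sqrt{G'Y'}$. The numbers $s_1=\beta w_k$ and $s_2=s/\beta$ lie in $[0,1]$, and $N'=\sqrt{(N-s_1)(N-s_2)}$. Thus $1\leq N'\leq N-\frac{s_1+s_2}2$. Expanding the squares gives
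$$(\sqrt{G'}-\sqrt{Y'})^2=(\sqrt G-\sqrt Y)^2-(1-\beta)w_k+\Big(\frac1\beta-1\Big)s+\omega,$$
where
$$\omega=\big(\sqrt{N-s_1}-\sqrt{N-s_2}\big)^2\leq\frac{(s_1-s_2)^2}{4(N-1)}\leq\frac{s_1+s_2}{2N}\leq\frac{N-N'}N\leq\ln\frac N{N'}.$$
Together with (\ref{one}) this yields
$$\mathbb E\big[Z+(\sqrt{G'}-\sqrt{Y'})^2+\ln N'\big]\leq(\sqrt G-\sqrt Y)^2+\ln N.$$
PII continues with the strategy for $J\setminus\{k\}$ and the amount $\min(Y',G')$. By induction, the expected net gain of PI there is at most $(\sqrt{G'}-\sqrt{Y'})^2+4+\ln N'$, which completes the proof.
\end{proof}

Let $L=w\big(5+\ln\frac Ww\big)$. Note that $L\leq w(5+\ln n)$, and that $L$ does not increase on passing to a subgame. The next statement allows PII to stop after $j$ stages, which will be needed in Section~\ref{ns}.

\begin{prop}\label{up}
There is a blocking allocation $(b_k)$ with the following property. For every $0\leq j\leq n$, PII has a pure strategy for the first $j$ stages which spends at most $b_1+\dots+b_j$, and such that against every strategy of PI,
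$$\mathbb E\big[\text{payoff of PI in stages }1,\dots,j\ +\ V_{j+1}(A_{j+1},B_{j+1})\big]\leq V(A,B)+L.$$
\end{prop}

\begin{proof}
If $B=0$, the quantity in brackets is at most $K(A)$, and is $0$ when $A=0$. So let $B>0$, and take a solution of (\ref{sad}) with at most one fractional $\gamma_k$. Apply Proposition~\ref{net} to $J=\{k\leq j:\gamma_k=1\}$ and $Y=\sum_{k\in J}b_k=\beta^2rG$. Here $(\sqrt G-\sqrt{Y/r})^2=\sum_{k\in J}h_k$. In any other stage the net gain of PI is at most $(w_k-c_k/r)^+\leq h_k+\gamma_kw_k$. So his expected net gain in the first $j$ stages is at most $\sum_{k\leq j}h_k+L$.

PII keeps at least $\sum_{k>j}b_k$. So by (\ref{mm}) and (\ref{du}),
$$V_{j+1}(A_{j+1},B_{j+1})\leq\frac{A_{j+1}}r+\sum_{k>j}h_k.$$
Adding the two bounds, the expectation in the statement is at most $A/r+\sum h_k+L=V(A,B)+L$.
\end{proof}

Proposition~\ref{low}, and Proposition~\ref{up} with $j=n$, give our first main result.

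\begin{thm}\label{t1}
For all payoffs, fees and resources, PI has a pure strategy that guarantees the expected payoff $V(A,B)-3w$, and PII has a pure strategy that holds the expected payoff of PI to at most $V(A,B)+w\big(5+\ln\frac Ww\big)$. The same holds with the players exchanged.
\end{thm}

\section{Nash equilibrium}\label{ns}

Exact Nash equilibria need not exist, even in long games and with randomization. Take $2l$ stages of payoff 1, the first $l$ with fee 1 and the rest with fee 0. Let $A=2l$ and $B=\frac12$, so that PII cannot invest in the first half. Suppose PI skips $j$ of these stages and is left with $A'$. In the second half each player can guarantee a share proportional to his resource. This is \cite[Theorem 3.5]{nn} with zero fees, and it is obvious if $A'=0$.

By making tiny investments in the first half, PI can come arbitrarily close to $2l-\frac{lB}{l+B}$. So in an equilibrium he gets at least this much, while PII gets at least $\mathbb E\frac{lB}{A'+B}$. The total is at most $2l-\mathbb Ej$, hence
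$$\mathbb E\Big[j+\frac{lB}{A'+B}\Big]\leq\frac{lB}{l+B}<1.$$
This is impossible, since in every play either $j\geq1$ or $A'<l$. We therefore use the following notion.

\begin{dfn}
A strategy profile is an \emph{$\eps$-equilibrium} if no player can raise his expected payoff by more than $\eps W$ by changing his strategy. It is \emph{subgame perfect} if the same bound $\eps W$ holds after every history.
\end{dfn}

To reach a given point of $\Delta(A,B)$, we need a course of play in which each player is always due at least what he could guarantee from then on. We first find one in which stages may be shared.

\begin{dfn}
A \emph{plan} gives each stage a price $P_k\geq c_k$ and shares $z_k,z'_k\geq0$ with $z_k+z'_k\leq1$. PI receives $z_kw_k$ and spends $z_kP_k$, and PII receives $z'_kw_k$ and spends $z'_kP_k$. Their remaining resources $A_k,B_k$ must stay nonnegative. The plan is \emph{stable} if for all $k$,
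$$\sum_{j\geq k}z_jw_j\geq V_k(A_k,B_k)\qquad\text{and}\qquad\sum_{j\geq k}z'_jw_j\geq V_k(B_k,A_k).$$
\end{dfn}

\begin{prop}\label{pl}
Fix blocking allocations $(a_k),(b_k)$ of PI, PII. Every $(u,v)\in\Delta(A,B)$ is the payoff of a stable plan, after possibly splitting one stage into two consecutive stages. The plan has two phases. In the first, the players spend $a_k,b_k$, and $P_k=\max(c_k,a_k+b_k)$. In the second, $P_k=c_k$, and $z_k+z'_k$ depends only on $\rho_k$.
\end{prop}

\begin{proof}
Assume first that $u+v=K(S)$. In this case we use only the second phase. Let $(\xi_k)$ attain $K(S)$. By averaging over stages of equal ratio, we may assume that $\xi_k$ depends only on $\rho_k$. We construct a plan with $z_k+z'_k=\xi_k$ by induction on $n$.

Write $\xi=\xi_1$ and $c=c_1$, and note that $(\xi_k)_{k\geq2}$ attains $K_2(S-\xi c)$. Let $I$ be the set of $z\in[0,\xi]$ with $zc\leq A$ and $(\xi-z)c\leq B$. It is a nonempty closed interval. On $I$ define
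\begin{align*}
f_1(z)&=zw_1+V_2\big(A-zc,\ B-(\xi-z)c\big),\\
f_2(z)&=(\xi-z)w_1+V_2\big(B-(\xi-z)c,\ A-zc\big).
\end{align*}
It suffices to find $z$ with $f_1(z)\leq u$ and $f_2(z)\leq v$. Indeed, with shares $z,\xi-z$ in the first stage, the payoffs still due lie in the triangle of the remaining game and have sum $K_2(S-\xi c)$.

Both functions are continuous by Proposition~\ref{ct}, and by Proposition~\ref{bd} we have $f_1+f_2\leq\xi w_1+K_2(S-\xi c)=u+v$. (Both facts are trivial if $S=\xi c$.) So the closed sets $\{f_1\leq u\}$ and $\{f_2\leq v\}$ cover $I$. As $I$ is connected, it is enough to show that neither is empty. By symmetry we treat the first.

If $b_1\geq\xi c$ then $0\in I$, and $f_1(0)\leq V_2(A,B-b_1)\leq V(A,B)$ by (\ref{dp}). Otherwise let $a=\min(A,\xi c-b_1)$ and $z=a/c$. Then $z\in I$ and $zw_1=F_1(a,b_1)$. Moreover, either $(\xi-z)c=b_1$, or $A-zc=0$ and the term $V_2$ vanishes. In both cases (\ref{dp}) gives $f_1(z)\leq V(A,B)\leq u$.

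Now let $(u,v)\in\Delta(A,B)$ be arbitrary. Consider the plan with $P_k=\max(c_k,a_k+b_k)$, \ $z_k=a_k/P_k$ and $z'_k=b_k/P_k$, where $0/0=0$. It gives the players $F_k(a_k,b_k)$ and $F_k(b_k,a_k)$. Follow it up to some moment, which by splitting may lie inside a stage, and let $u',v'$ be the payoffs collected so far. By (\ref{dp}), at every moment $u-u'$ and $v-v'$ are at least the players' values $V$ in the remaining game.

Let $Q$ be $u'+v'$ plus the value $K$ of the remaining game at the remaining total resource. The value of a linear program is continuous in the right-hand sides, so $Q$ varies continuously with the moment. It starts at $K(S)\geq u+v$, and it ends at no more than $V(A,B)+V(B,A)\leq u+v$. At a moment when $Q=u+v$, switch to the plan constructed above for $(u-u',v-v')$.
\end{proof}

We next turn plans into actual play. A \emph{schedule} assigns to some of the stages one player and a positive investment, so that each player can afford all his investments and fees. All other investments are 0.

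Distances between payoff vectors are measured by the largest coordinate. Note that if the three numbers defining $\Delta(A,B)$ change by at most $d$, then its vertices move by at most $2d$. Hence each point of the old triangle is within $2d$ of the new one.

\begin{prop}\label{sc}
There is an absolute constant $C$ such that the following holds with $E=Cw^{1/10}W^{9/10}$. If $S>0$, then for every $(u,v)\in\Delta(A,B)$ there is a schedule such that:
\begin{enumerate}
\item[(i)] Its payoffs are within $E$ of $(u,v)$.
\item[(ii)] Suppose it is followed before stage $k$, and at stage $k$ one player departs from it. Whatever the outcome, his payoff in stage $k$ plus his value $V_{k+1}$ at the new resources exceeds his scheduled payoff in the stages $k,\dots,n$ by at most $E$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\eta=(w/W)^{1/10}$. We need errors $O(\eta W)$, so we may assume $\eta<\frac12$. Rounding errors are harmless only while they are small compared to the remaining resources. We therefore first construct a plan that keeps a reserve.

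Let $R=\frac S{\eta W}$, and delete all stages with $\rho_k>R$. For total resource at most $S$, this lowers each $K_k$ and $V_k$ by at most $S/R=\eta W$. If the stages that are left have total payoff at most $\eta W$, then $K(S)\leq2\eta W$ and the empty schedule will do. So assume their total payoff is larger.

For these stages, any solution of (\ref{sad}) has $\la\leq R$. Indeed, either some $\gamma_k<1$ and $\la\leq\rho_k$, or $g>\eta W$ and $\la g\leq S$. So blocking allocations satisfy $a_k,b_k\leq Rw_k$.

Split each of these stages into a \emph{large part} and a \emph{small part}, in the proportion $1-\eta$ to $\eta$, and split the blocking allocations accordingly. Move all the small parts to the end of the game. In this auxiliary game, Proposition~\ref{pl} gives a stable plan with payoffs within $2\eta W$ of $(u,v)$. Every price in it is at most $2R$ times the corresponding payoff.

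Until the end of the large parts, the total resource in this plan is at least $\eta^2S$. Indeed, the blocking allocations put $\eta S$ on the small parts. So during the large parts the first phase leaves at least $\eta S$. If the second phase begins during the large parts, then at least a fraction $\eta$ of its spending is on small parts, because $z_k+z'_k$ depends only on $\rho_k$. It therefore keeps at least a fraction $\eta$ of the resource with which it begins.

We return to the original game. Give stage $k$ the shares of its large part multiplied by $1-\eta$, and the price of its large part divided by $1-\eta$. This preserves payoffs and spending, and the new price satisfies $c_k\leq P_k\leq2Rw_k$. Give no shares in the deleted stages, nor in the one stage whose large part may have been split in Proposition~\ref{pl}.

Let $\theta=\eta^5$, so that $w=\theta^2W$. Cut the stages into at most $2/\theta$ consecutive groups, each of total payoff at most $2\theta W$. In each group, keeping the prices and the excluded stages fixed, consider all choices of shares that give each player the same total payoff and the same total spending as before. They form a polytope, cut out of a product of triangles by four linear equations. At a vertex of this polytope, all but at most four stages have shares $(0,0)$, $(1,0)$ or $(0,1)$. Pass to such a vertex, and cancel the shares in the exceptional stages.

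For each player, cancel also one of his stages of positive price, if he has any. Now every player who holds a stage spends strictly less than his resource. (A player with no resource holds no stage, since his coordinate vanishes on the triangle.) So we obtain a schedule by letting the holder of stage $k$ invest slightly more than $P_k-c_k$.

We have cancelled $O(1/\theta)$ stages, of total payoff $O(\theta W)$. Compare the schedule at the start of stage $k$ with the plan after the large parts of the earlier stages, and let $\tilde A,\tilde B$ be the resources in the plan at that moment. The payoffs collected so far differ by $O(\theta W)$, and the resources differ by $O(R\theta W)=O(\eta^4S)$. The small parts carry payoff at most $\eta W$, so (i) follows.

For (ii), suppose PI departs from the schedule at stage $k$, and let $A',B'$ be the new resources. PII spends $O(Rw)$ in this stage, so $A'\leq\tilde A+O(\eta^4S)$ and $|B'-\tilde B|=O(\eta^4S)$. Since $\tilde A+\tilde B\geq\eta^2S$, Proposition~\ref{ct} with $\kappa=O(\eta^2)$ gives
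$$V_{k+1}(A',B')\leq V_k(A',B')\leq V_k(\tilde A,\tilde B)+O(\eta W).$$
The rest of the auxiliary game contains both parts of every undeleted stage from $k$ on. So by stability, $V_k(\tilde A,\tilde B)$ is at most $\eta W$ plus the payoff still due to PI in the plan. That payoff is within $O(\eta W)$ of the one still due to him in the schedule. As $w_k\leq\eta W$, this proves (ii).
\end{proof}

Our second main result is the following.

\begin{thm}\label{t2}
For every $\eps>0$ there is $\delta>0$ with the following property. In every game with $w\leq\delta W$ and $A+B>0$, each point of $\Delta(A,B)$ is within $\eps W$ of the payoffs of a pure subgame perfect $\eps$-equilibrium.

Conversely, in every game and for every $\eps\geq0$, the expected payoffs $(u,v)$ of any $\eps$-equilibrium satisfy
$$u\geq V(A,B)-3w-\eps W,\quad v\geq V(B,A)-3w-\eps W,\quad u+v\leq K(S).$$
\end{thm}

\begin{proof}
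The second statement follows from Proposition~\ref{low}.

For the first, fix $0<\eta<\frac18$ and assume $w\leq\eta^2W$. Append fictitious stages with fee 0, each of payoff at most $w$, and of total payoff $\eta W$. They are never played, but all values $V_k$, schedules and blocking allocations below refer to the extended game. So do the constants $E$ and $L$, which then serve for all its subgames too. The given point is within $2\eta W$ of a point of the extended triangle. Cut the real stages into at most $2/\eta^2$ consecutive \emph{blocks}, each of total payoff at most $2\eta^2W$.

The players begin with the schedule of Proposition~\ref{sc} for that point. Suppose a player departs from the current schedule. (If both do, blame PI.) Then he is \emph{punished} until the end of the current block: he is to invest 0, and his opponent uses the strategy of Proposition~\ref{up} for the new subgame, stopping at the end of the block. If the opponent departs from this strategy, he too is to invest 0 until the end of the block. No other departure during a punishment changes these instructions. At the next block the players make a \emph{fresh start}, with a schedule for the vertex $\big(V_k(A_k,B_k),V_k(B_k,A_k)\big)$ of the current triangle. If no resources are left, this is the empty schedule.

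We claim that at a fresh start with $j$ blocks to go, no strategy gives a player more than his current value plus $j(2E+L)$. For $j=0$ this is clear. If he never departs from the schedule, it follows from (i). If he does, then by (i) and (ii), his payoff through the stage of departure plus his value after it is at most his value at the fresh start plus $2E$. By Proposition~\ref{up}, the punishment adds at most $L$ to this sum in expectation. Induction now proves the claim. Put $H=2\eta^{-2}(2E+L)$.

Consider a history at which a schedule is in force. A player who conforms receives his remaining scheduled payoff, less at most $\eta W$ for the fictitious stages. By (ii), Proposition~\ref{up} and the claim, any other strategy gives him at most his remaining scheduled payoff plus $E+L+H$.

Consider next a history within a punishment, with some resources left. The fictitious stages have $\gamma_k=1$, so $g\geq\eta W$. Hence the punisher's blocking allocation puts at most a fraction $2\eta$ of his resource on the block. Therefore, from this history to the end of the block, a conforming player spends at most a fraction $4\eta$ of what he now has.

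Take either player, let $V^*$ be his current value, and let his opponent conform. By Proposition~\ref{ct}, whatever he does, his value at the end of the block is at most $V^*+O(\sqrt\eta\,W)$. The block is worth at most $2\eta^2W$, so by the claim he can get at most $V^*+O(\sqrt\eta\,W)+H$. If he conforms, then Proposition~\ref{ct}, with the two pairs of resources exchanged, shows that his value at the end of the block is at least $V^*-O(\sqrt\eta\,W)$. By (i) he then gets at least $V^*-O(\sqrt\eta\,W)-E$.

So at every history the possible gain is $O(\sqrt\eta\,W+H)$, with an absolute constant. The payoffs of the profile are within $3\eta W+E$ of the given point. Choose first $\eta$, and then $\delta$, so that both bounds are at most $\eps W$.
\end{proof}

In the first example of Section~\ref{tg}, the vertices of $\frac1n\Delta(A,B)$ tend to approximately $(0.384,0.384)$, $(0.384,0.616)$ and $(0.616,0.384)$. At the first vertex, about $23\%$ of the stages go unclaimed, although the players could maintain them all. At the other two, almost all stages are won, so almost all resources are spent on fees. The players have equal resources, so the one with more wins pays a lower average fee. Since $c_k=n-k$, he is the one who wins later on average.

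\section{The $m$-person game}\label{g}

Now let there be $m\geq2$ players with resources $A^1,\dots,A^m>0$. The rules are as before, each player winning with probability proportional to his investment. Put $S=\sum A^i$ and $V^i=V(A^i,S-A^i)$.

\begin{thm}\label{tm}
The following hold for all payoffs and fees.
\begin{enumerate}
\item[(a)] Player $i$ can guarantee the expected payoff $V^i-3w$. The other players have pure strategies that hold him to at most $V^i+w\big(2m+1+\ln\frac Ww\big)$.
\item[(b)] For every $m$ and $\eps>0$ there is $\delta>0$ such that the following holds when $w\leq\delta W$. Divide the players into two nonempty groups, with total resources $A$ and $B$, and let $(u,v)\in\Delta(A,B)$. Then there is a pure $\eps$-equilibrium whose payoffs are within $\eps W$ of $A^iu/A$ in the first group, and of $A^iv/B$ in the second.
\item[(c)] In every $\eps$-equilibrium the expected total payoff is at least
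$$\big(m-\sqrt{m^2-m}\,\big)K(S)-m(3w+\eps W).$$
\end{enumerate}
\end{thm}

\begin{proof}
(a) The proof of Proposition~\ref{low} applies with $y_k$ the total investment of the opponents. In Proposition~\ref{net}, let the opponents stop investing when $N<m$ rather than when $N<2$. This replaces the constant $4$ by $2m$. While $N\geq m$, the richest opponent holds at least $\frac Y{m-1}=\frac{\beta N}{m-1}\geq\beta w_k$. So he can make the required investment alone, with ties broken by index. Proposition~\ref{up} then follows as before.

(b) For $0\leq\alpha\leq1$ and $0\leq A\leq S$ we have
$$K(S,\la)-\frac{S-\alpha A}\la=\alpha\Big(K(S,\la)-\frac{S-A}\la\Big)+(1-\alpha)\Big(K(S,\la)-\frac S\la\Big).$$
The last term is not positive, so $V(\alpha A,S-\alpha A)\leq\alpha V(A,S-A)$. The same holds in every subgame. Take a stable plan for the two groups, and divide each group's shares among its members in proportion to their initial resources. By this inequality, every member is always due at least his own value against all the other players.

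Apply this to the auxiliary plan in the proof of Proposition~\ref{sc}. The rounding now has $2m$ equations in each group of stages, and leaves at most $2m$ exceptional stages. The rest of that proof is unchanged, with $C$ depending on $m$. Let the players follow the resulting schedule, and let the first to depart from it be held down as in (a) for the rest of the game. He gains at most $E+w(2m+1+\ln\frac Ww)$, which is at most $\eps W$ for small $\delta$.

(c) By Proposition~\ref{bd} and the Cauchy--Schwarz inequality,
$$\sum V^i\geq K(S)\sum\Big(1-\sqrt{1-A^i/S}\Big)\geq\big(m-\sqrt{m^2-m}\,\big)K(S).$$
Now apply (a).
\end{proof}

Thus for fixed $m$, letting $w/W\to0$ and then $\eps\to0$, the lowest equilibrium payoff of player $i$ is $V^i$ and the highest equilibrium total is $K(S)$, up to $o(W)$. For $m\geq3$ we do not determine the whole set of equilibrium payoffs. The factor $m-\sqrt{m^2-m}$ always exceeds $\frac12$. For $m=2$ it equals $2-\sqrt2$, which is sharp by Theorem~\ref{t2} and the second example of Section~\ref{tg}.

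\end{document}
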